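# High-Accuracy Discrete Optimization with Entropic Value-at-Risk and the Price of Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the effort of minimizing the Entropic Value-at-Risk of independent costs depends on the relative accuracy $\beta$. Existing schemes for general distributions are polynomial in $1/\beta$. Suppose that each cost has a known distribution, or a listed family of worst-case distributions, with efficiently computable exponential moments. For nonnegative worst-case means, tail probability at most $1/2$ and a rough estimate of the optimum, we obtain running times polynomial in $\log(1/\beta)$. They are polynomial in the input size for matroids and quasi-polynomial for shortest paths. General ambiguity sets behave differently, even on partition matroids. Black-box algorithms need nearly $\beta^{-1/2}$ evaluations, and high accuracy is NP-hard when the sets are given by linear inequalities.

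Keywords: entropic value-at-risk; discrete optimization; distributional ambiguity; computational complexity.

## 1. Introduction

The Entropic Value-at-Risk (EVaR) is a coherent risk measure and a safe substitute for a chance constraint [2, 3]. Long and Qi [1] observe that, for independent costs, minimizing it over a 0–1 set is a nominal problem with one extra parameter $\alpha$. They interpolate the cost curves linearly in $\alpha$ and solve one nominal problem per break point. Their bound on the number of break points for a $(1+\beta)$-approximation grows like $1/\beta$ in general and like $\beta^{-1/2}$ for normal costs. Each further digit of accuracy thus multiplies the bound. We ask whether this is necessary, and whether the answer depends on ambiguity.

The faster methods known to us need special distributions. For normal costs, Ishii et al. [4] solve the spanning tree problem in polynomial time, and Nikolova et al. [5] solve the shortest path problem in time $n^{O(\log n)}$. Long and Qi [1, Corollary 1] obtain an exact solution from $O(n^2)$ nominal problems when the optimum depends only on the ordering of the costs and all costs belong to one location–scale family. For EVaR in Markov decision processes, Hau et al. [6] again discretize the parameter, at a cost polynomial in the inverse accuracy.

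We show that the shape of the distributions is not the obstacle. On the range of $\alpha$ that can matter, the cost curve of *every* distribution is within $\delta$ of a function with $O(\log(1/\delta))$ polynomial pieces of degree $O(\log(1/\delta))$, for a fixed tail probability. Under the assumptions of Section 2, this gives algorithms polynomial in $\log(1/\beta)$ for matroids and shortest paths. Their dependence on $n$ is polynomial and $n^{O(\log n)}$ respectively, as in the normal case. For general ambiguity sets we prove that the exponent $1/2$ of piecewise linear interpolation is optimal, unconditionally for deterministic black-box algorithms and otherwise under the Strong Exponential Time Hypothesis (SETH).

Several tools are borrowed. Bounding cumulants by exponential moments is classical [9], and approximating the logarithm of a partition function in a zero-free region is the basis of Barvinok's method [10]. The path algorithm uses Gusfield's doubling argument [7], which Gajjar and Radhakrishnan [8] extended to polynomial arc lengths. The lower bounds use the expansion of a parabola in tent functions, as in Yarotsky [11], and reflection formulations [12, 13].

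Section 2 sets up the model. Section 3 gives the algorithms, and Section 4 constructs the polynomial pieces that they use. Section 5 contains the lower bounds. Proofs are in the Appendix.

Notations: Boldface letters are vectors, a tilde marks a random quantity, and $F'_+$ is the right derivative of $F$.

## 2. Model

Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty. The costs $\tilde c_i$ are independent, and the distribution of $\tilde c_i$ lies in a set $\mathcal P_i$. For a rational tail probability $\epsilon\in(0,1/2]$, put $K=\ln(1/\epsilon)$ and $\kappa=\lceil\log_2(1/\epsilon)\rceil\ge K$. Following [1], we study

$$Z^*=\min_{\boldsymbol x\in\mathcal X}\mathrm{EVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol x)=\min_{\boldsymbol x\in\mathcal X}\ \inf_{\alpha>0}\Big\{\sum_{i=1}^nC_i(\alpha)x_i+K\alpha\Big\},\tag{1}$$

where

$$C_i(\alpha)=\sup_{\mathbb P\in\mathcal P_i}\alpha\ln\mathrm E_{\mathbb P}\big[e^{\tilde c_i/\alpha}\big].$$

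We assume that $C_i$ is finite on $(0,\infty)$ and that $\sup_{\mathbb P\in\mathcal P_i}\mathrm E_{\mathbb P}[\tilde c_i]\ge0$. Then $C_i$ is convex, nonincreasing and nonnegative. For $\beta\in(0,1)$, a solution is *$\beta$-optimal* if its EVaR is at most $(1+\beta)Z^*$.

Our algorithms require the following.

**Assumption 1.** *For each $i$ we are given distributions $\mathbb P_{i1},\dots,\mathbb P_{iJ_i}\in\mathcal P_i$ such that $C_i=\max_jC_{ij}$, where $C_{ij}(\alpha)=\alpha\ln\mathrm E_{\mathbb P_{ij}}[e^{\tilde c_i/\alpha}]$. For rational $\alpha$, the value $C_{ij}(\alpha)$ can be evaluated within $2^{-t}$ in time polynomial in $t$, the bit length of $\alpha$ and the input size.*

Write $N=\sum_iJ_i$. The assumption covers known distributions with computable curves and convex hulls of finite lists of them. It also covers the mean–support set of [1], whose worst case is the same two-point distribution for every $\alpha$. Hence $N=n$ in all three settings of the computational study in [1].

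We also assume that rational numbers $U>0$ and $R\ge1$ with $U/R\le Z^*\le U$ are given. Dividing the costs by $U$, we take $U=1$ in Sections 3 and 4, and set

$$\delta=\frac{\beta}{20nR},\qquad L=\log_2\frac{2n\kappa R}{\beta}.$$

**Remark 1** Only $\log R$ enters the bounds of Section 3, so a crude estimate suffices. If $\mathrm{EVaR}(\tilde c_i)\le w_i\le r\,\mathrm{EVaR}(\tilde c_i)$ for all $i$, we can take $U=\min_{\boldsymbol x\in\mathcal X}\boldsymbol w'\boldsymbol x$ and $R=nr$. Indeed, the EVaR of a solution lies between the maximum and the sum of the EVaRs of its items. If this $U$ is zero, the nominal minimizer is optimal. For listed finite distributions whose positive probabilities are at least $p$, let $w_i$ be the largest value of $\tilde c_i$. Then $C_i(\alpha)\ge\max\{0,w_i+\alpha\ln p\}$, so $r=1+\log_2(1/p)$ works.

## 3. Solution procedure

An item whose curve falls faster than $K$ at $\alpha$ cannot be used by an optimal pair $(\alpha,\boldsymbol x)$, because increasing $\alpha$ would lower the objective. We therefore approximate the curves only where they are not steep.

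**Definition 1.** *Let $F$ be convex and nonincreasing on $(0,\infty)$.*

- *A number $\sigma\ge3\eta$ is a $(b,\eta)$-threshold of $F$ if $F'_+<-b$ on $(0,\sigma-3\eta]$ and, in case $\sigma\le2$, the function $F$ is $3b$-Lipschitz on $[\sigma-\eta,\infty)$.*
- *A piecewise polynomial $p$ on $(0,2]$ is a $(b,\delta)$-fit of $F$ if $p\le F+\delta$ everywhere and $p\ge F-\delta$ wherever $F'_+\ge-b$.*

Let $\eta$ be the largest power of $1/2$ with $\eta\le\delta/\kappa$. Take a $(\kappa,\eta)$-threshold $\sigma_i$ of each $C_i$ and a $(3\kappa,\delta)$-fit $p_{ij}$ of each $C_{ij}$. Section 4 constructs such fits with $O(\sqrt\kappa\,L)$ pieces of degree $O(L)$. For $\alpha\in(0,2]$, define

$$\hat C_i(\alpha)=\begin{cases}2,&\alpha<\sigma_i,\\ \delta+\max_jp_{ij}(\alpha),&\alpha\ge\sigma_i,\end{cases}\qquad \hat Z(\alpha,\boldsymbol x)=\sum_{i=1}^n\hat C_i(\alpha)x_i+K\alpha.$$

**Proposition 1.** *Under Assumption 1,*

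$$C_i(\alpha)\le\hat C_i(\alpha)\le C_i(\alpha)+2\delta\qquad\text{for }\sigma_i\le\alpha\le2.\tag{2}$$

*The inequality $\min_{\boldsymbol x\in\mathcal X}\hat Z(\alpha,\boldsymbol x)\le Z^*+7n\delta$ holds for all $\alpha$ in an interval of length $\eta$. Conversely, if $\boldsymbol x\in\mathcal X$ and $\hat Z(\alpha,\boldsymbol x)\le Z^*+8n\delta$, then $\boldsymbol x$ is $\beta$-optimal.*

Call $\mathcal X$ *order-determined* if nonnegative cost vectors with the same ordering, including ties, have the same minimizers. The bases of a matroid are an example. This is the property used in the proof of [1, Corollary 1].

**Corollary 1.** *Suppose that Assumption 1 holds and $\mathcal X$ is order-determined. A $\beta$-optimal solution can be found with $O(N\sqrt\kappa\,L^2)$ evaluations and $O(N^2\sqrt\kappa\,L^2)$ nominal problems. The remaining work is polynomial in the input size and $\log(1/\beta)$.*

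For known distributions and fixed $\epsilon$, the count $O(n^2)$ of [1] thus survives the removal of the location–scale assumption, up to the factor $L^2$. The output is exactly optimal once $\beta$ is below the relative gap to the second-best value.

For shortest paths we need a parametric bound that depends mildly on the degree, since the degree grows with $L$. The bound in [8] for acyclic graphs with $V$ nodes is $V^{\log V+(a(V)+O(1))^d}$, where $a$ is the inverse Ackermann function. At the price of a larger constant in the exponent, the dependence on $d$ can be made linear.

**Proposition 2.** *Consider a directed graph with $n\ge2$ arcs whose lengths are rational polynomials in $\alpha$ of degree at most $d\ge1$. Let $I$ be an open interval with algebraic endpoints on which no cycle is negative. After deleting at most $d\,n^{O(\log n)}$ points from $I$, each remaining interval has an origin–destination path that is shortest throughout it. These intervals and paths can be computed in time $n^{O(\log n)}$ times a polynomial in $d$ and the size of the data.*

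**Corollary 2.** *Suppose that Assumption 1 holds and $\mathcal X$ is the set of origin–destination paths in a directed graph. A $\beta$-optimal path can be found in time $n^{O(\log n)}$ times a polynomial in the input size and $\log(1/\beta)$.*

In particular, this problem is not NP-hard even for exponentially small $\beta$, unless every problem in NP has a quasi-polynomial algorithm.

## 4. Selecting break points

In this section $C(\alpha)=\alpha\ln\mathrm E[e^{\tilde c/\alpha}]$ is the curve of a single distribution, finite for all $\alpha>0$. The key fact is that one second difference of $C$ controls all its higher derivatives, with absolute constants.

**Proposition 3.** *If $0<r\le\alpha/2$ and $C(\alpha-r)-2C(\alpha)+C(\alpha+r)\le\alpha$, then*

$$|C^{(j)}(\alpha)|\le j!\,\alpha\,(50/r)^j\qquad\text{for all }j\ge2.$$

This suggests bisecting until the second differences are small. Let $b\ge1$ and $0<\delta<1/2$. In the following algorithm, $\eta$ is the largest power of $1/2$ with $\eta\le\delta/(6b)$.

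**Algorithm for Polynomial Pieces**

Initialization: Find a $(b,\eta)$-threshold $\sigma$ of $C$ and put $\tau=\sigma-\eta$.

For each $s=\eta,2\eta,4\eta,\dots$ with $\tau+s<2$:

1. Divide $[\tau+s,\tau+2s]$ into four equal intervals.
2. For each current interval $[a,a+h]$, estimate within $s/4$ the quantity
$$T=C(a-2h)-C(a-h)-C(a+2h)+C(a+3h).$$
Accept the interval if the estimate is at most $3s/4$. Otherwise bisect it and test both halves.
3. Divide each accepted interval into 100 equal pieces. On each piece, interpolate $C$ at $d+1$ equally spaced points, where $d=\lceil\log_2(8/\delta)\rceil$, using values accurate to $2^{-d}\delta/4$.

Output: these polynomials, together with a constant within $\delta/2$ of $C(\sigma)$ on $(0,\sigma]$.

**Proposition 4.** *For $\eta$ a power of $1/2$, a $(b,\eta)$-threshold of any convex nonincreasing function can be found with $O(\log(2/\eta))$ evaluations. For every distribution with finite $C$, the algorithm returns a $(b,\delta)$-fit with $O(\sqrt b\,\log(b/\delta))$ pieces of degree $O(\log(1/\delta))$. It uses $O(\sqrt b\,\log^2(b/\delta))$ evaluations, each to $O(\log(b/\delta))$ binary places.*

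**Remark 2** The factor $\sqrt b$ is necessary up to logarithms. Let $\theta=64m^2$ and $y_j=1+j/m$ for $0\le j\le m$. Put mass $e^{2\theta y_j}/S$ at $-\theta y_j^2$, where $S$ normalizes. Then

$$C(\alpha)=\theta\alpha^2-\alpha\ln S+\alpha\ln\sum_je^{-\theta(\alpha-y_j)^2/\alpha}.$$

The slope of $C$ is at least the logarithm of the smallest mass, hence at least $-b$ for $b=129m^2$. The last term is nonnegative at each $y_j$ and below $-1$ at each midpoint between them. Counting sign changes, a $(b,\delta)$-fit of degree $d$ with $\delta<1/2$ needs at least $(2m+1)/(d+3)$ pieces.

## 5. General ambiguity sets

A supremum over many distributions can have many kinks, so Proposition 3 fails for $C_i$. We now show that this obstacle is real. Consider the *selection problem*, in which the items are partitioned into groups and exactly one item is chosen from each group. Its feasible solutions are the bases of a partition matroid. We use the consequence of SETH [15] that, for every $\gamma>0$, satisfiability of CNF formulas on $m$ variables cannot be decided in time $2^{(1-\gamma)m}$ times a polynomial.

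**Proposition 5.** *Fix $\epsilon\in(0,1/2]$, and consider selection problems with bounded nonnegative costs, $R=2$ and $n=O(\log^2(1/\beta))$.*

*(a) A deterministic algorithm that accesses the ambiguity sets only through values of the $C_i$ needs $\Omega(\beta^{-1/2}/\log^3(1/\beta))$ evaluations in the worst case to find a $\beta$-optimal solution, even if the values are exact.*

*(b) Suppose that the ambiguity sets have explicit descriptions from which the $C_i$ can be evaluated in polynomial time. Under SETH, there is no $\gamma>0$ such that a $\beta$-optimal solution can always be found in time $\beta^{-1/2+\gamma}$ times a polynomial in the input size.*

**Remark 3** The exponent $1/2$ is attained by chords, at the classical rate for convex functions [14]. Apply the bisection of Section 4 to $C_i$ on $[\sigma_i,2]$, with $\delta$ replacing $s$ in the acceptance test. The same counting gives $O(\sqrt{\kappa/\delta})$ chords of error at most $\delta$, using only convexity. The conclusions of Proposition 1 need only (2). Solving nominal problems at the break points, as in [1], therefore takes $\beta^{-1/2}\,\mathrm{poly}(n,\kappa,R)$ nominal problems.

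Hardness also holds for the usual polyhedral description of ambiguity.

**Proposition 6.** *Fix a rational $\epsilon\in(0,1/2]$. Suppose that each $\mathcal P_i$ consists of the distributions on a given finite set of nonnegative rationals whose probabilities satisfy given linear inequalities. With $\beta$ encoded in binary, finding a $\beta$-optimal solution of the selection problem is NP-hard.*

If each set has a bounded number of inequalities besides those of the probability simplex, its vertices can be listed in polynomial time. Assumption 1 then holds, and Corollary 1 with Remark 1 solves the same problem in polynomial time.

## Reference

[1] D. Z. Long, J. Qi, Distributionally robust discrete optimization with Entropic Value-at-Risk, Operations Research Letters 42 (2014) 532–538.

[2] A. Nemirovski, A. Shapiro, Convex approximations of chance constrained programs, SIAM Journal on Optimization 17 (2006) 969–996.

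[3] A. Ahmadi-Javid, Entropic Value-at-Risk: A new coherent risk measure, Journal of Optimization Theory and Applications 155 (2012) 1105–1123.

[4] H. Ishii, S. Shiode, T. Nishida, Y. Namasuya, Stochastic spanning tree problem, Discrete Applied Mathematics 3 (1981) 263–273.

[5] E. Nikolova, J. Kelner, M. Brand, M. Mitzenmacher, Stochastic shortest paths via quasi-convex maximization, ESA, 2006.

[6] J. L. Hau, M. Petrik, M. Ghavamzadeh, Entropic risk optimization in discounted MDPs, AISTATS, 2023.

[7] D. Gusfield, Sensitivity Analysis for Combinatorial Optimization, Ph.D. thesis, University of California, Berkeley, 1980.

[8] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, FOCS, 2019; arXiv:1811.05115.

[9] L. Saulis, V. Statulevičius, Limit Theorems for Large Deviations, Kluwer, 1991.

[10] A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, 2016.

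[11] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103–114.

[12] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001) 193–205.

[13] V. Kaibel, K. Pashkovich, Constructing extended formulations from reflection relations, IPCO, 2011.

[14] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992) 337–361.

[15] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, Journal of Computer and System Sciences 62 (2001) 367–375.

[16] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, Springer, 2006.

[17] G. Pólya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, Transactions of the AMS 24 (1922) 312–324.

[18] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998) 3–44.

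## Appendix

Real roots of rational polynomials can be isolated, compared and approximated in time polynomial in the degree and bit length [16]. We use this throughout. The proofs of Propositions 3 and 4 do not depend on Section 3.

### Proof of Proposition 1

Let $\sigma_i\le\alpha\le2$. The upper bound in (2) follows from $p_{ij}\le C_{ij}+\delta$. For the lower bound, choose $j$ with $C_{ij}(\alpha)=C_i(\alpha)$. Then $C'_{ij}(\alpha)$ is a subgradient of $C_i$, which is $3\kappa$-Lipschitz near $\alpha$. Hence $C'_{ij}(\alpha)\ge-3\kappa$ and $p_{ij}(\alpha)\ge C_i(\alpha)-\delta$. This proves (2), and shows that $\hat C_i\ge0$.

Let $\boldsymbol x^*$ be optimal, and let $\alpha^*$ minimize $F(\alpha)=\sum_iC_i(\alpha)x_i^*+K\alpha$ on $[\eta,\infty)$. Since the $C_i$ are nonincreasing, $F(\alpha^*)\le Z^*+K\eta\le Z^*+\delta$. Since they are nonnegative, $\alpha^*\le1.05/\ln2<1.6$.

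We have $F'_+(\alpha^*)\ge0$, so every item of $\boldsymbol x^*$ has right derivative at least $-K$ at $\alpha^*$. Thus $\alpha^*>\sigma_i-3\eta$ for these items. For $\alpha\in[\alpha^*+3\eta,\alpha^*+4\eta]\subset(0,2]$, inequality (2) gives

$$\hat Z(\alpha,\boldsymbol x^*)\le F(\alpha^*)+2n\delta+4K\eta\le Z^*+7n\delta.$$

Conversely, suppose that $\hat Z(\alpha,\boldsymbol x)\le Z^*+8n\delta$. This is less than 2, so $\alpha\ge\sigma_i$ for every item of $\boldsymbol x$. By (2), the EVaR of $\boldsymbol x$ is at most $Z^*+8n\delta\le Z^*+\beta/R\le(1+\beta)Z^*$. □

### Proof of Corollary 1

Proposition 4 gives the number of evaluations. Cut $(0,2)$ at the thresholds $\sigma_i$ and at the break points of all fits. Also cut at every isolated zero of a difference of two functions among the $p_{ij}$ and the constant $2-\delta$. Each pair has $O(\sqrt\kappa L)$ common pieces of degree $O(L)$, so there are $O(N^2\sqrt\kappa L^2)$ open cells.

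On each cell, every $\hat C_i$ is a single polynomial and their ordering is constant. One nominal problem, solved at a rational point of the cell, therefore gives a solution that is optimal throughout it. For this solution, compute the infimum of the polynomial $\hat Z(\cdot,\boldsymbol x)$ over the cell within $\delta/3$. Return the solution with the smallest computed value.

Some cell meets the interval in Proposition 1. The returned solution thus has infimum at most $Z^*+7n\delta+2\delta/3$, and it is $\beta$-optimal by that proposition. □

### Proof of Proposition 2

Let $q_1,\dots,q_r$, with $r\le n$, be a basis of the span of the arc lengths. For $j\le r$, the Wronskian of $q_1,\dots,q_j$ is a nonzero polynomial of degree at most $jd$. Cut $I$ at the at most $n^2d$ zeros of these Wronskians. On an interval where none of them vanishes, every nonzero member of the span has at most $r-1$ zeros [17]. This bound does not involve $d$.

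We may assume that the graph has $V\le2n$ nodes. At stage $l$, we maintain intervals on each of which every ordered pair of nodes has a fixed shortest walk among those with at most $2^l$ arcs, if such a walk exists. Empty walks are allowed. Stage 0 compares arcs with each other and with zero, and multiplies the number of intervals by $n^{O(1)}$.

To pass to stage $l+1$, each pair of nodes compares at most $V$ concatenations of two stored walks. On one interval this involves at most $V^4$ differences of lengths, all in the span. Cutting at the zeros of the nonzero differences splits the interval into at most $nV^4$ parts.

After $\lceil\log_2V\rceil$ stages there are $d\,n^{O(\log n)}$ intervals, and the stored walks are shortest walks. Removing their cycles does not increase their lengths. Every cut point is a root of a Wronskian or of an integer combination of arc lengths with coefficients $O(V)$. Hence each operation takes polynomial time. □

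### Proof of Corollary 2

Apply Proposition 2 on each cell from the proof of Corollary 1. There the lengths $\hat C_i$ are nonnegative polynomials of degree $O(L)$. Then select the best of the resulting paths as in that proof. □

### Proof of Proposition 3

Let $\zeta\mapsto a+v\zeta$ be the tangent to $C$ at $\alpha$, and put $D(\zeta)=C(\zeta)-a-v\zeta\ge0$. The hypothesis says that $D(\alpha-r)+D(\alpha+r)\le\alpha$.

Set $\tilde y=\tilde c-a$, so that $\mathrm E[e^{\tilde y/\zeta}]=e^{v+D(\zeta)/\zeta}$. Then $e^{\tilde y/\alpha-v}$ is the density of a probability measure $\mathbb Q$, and $\varphi(w)=\mathrm E_{\mathbb Q}[e^{w\tilde y}]$ satisfies

$$\varphi(1/\zeta-1/\alpha)=e^{D(\zeta)/\zeta}.\tag{3}$$

At $\zeta=\alpha\pm r$, the right side is at most $e^2$. The two arguments of $\varphi$ have opposite signs and modulus at least $u=2r/(3\alpha^2)$. Convexity gives $\varphi(\pm u)\le e^2$, and hence $\mathrm E_{\mathbb Q}[e^{u|\tilde y|}]<15$. For complex $w$ with $|w|\le u/30$, convexity of the exponential now gives

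$$|\varphi(w)-1|\le\mathrm E_{\mathbb Q}\big[e^{|w||\tilde y|}-1\big]\le\tfrac{14}{30}<\tfrac12.$$

For complex $\zeta$ with $|\zeta-\alpha|\le r/50$, we have $0.99\alpha\le|\zeta|\le1.01\alpha$. Thus $|1/\zeta-1/\alpha|\le r/(49.5\alpha^2)<u/30$. By (3), the function $\zeta\,\mathrm{Log}\,\varphi(1/\zeta-1/\alpha)$ extends $D$ analytically to this disc, with modulus at most $1.01\alpha\ln2<\alpha$. Cauchy's estimate completes the proof, because $D^{(j)}=C^{(j)}$ for $j\ge2$. □

### Proof of Proposition 4

*Threshold.* For $1\le j<2/\eta$, call $j$ steep if an estimate of $(F(j\eta)-F((j+1)\eta))/\eta$, accurate within $b$, exceeds $2b$. Declare $0$ steep and $2/\eta$ not steep. Bisection finds $j$ such that $j-1$ is steep and $j$ is not. Convexity gives $F'_+<-b$ on $(0,(j-1)\eta]$. If $j<2/\eta$, it also shows that $F$ is $3b$-Lipschitz on $[(j+1)\eta,\infty)$. Thus $\sigma=(j+2)\eta$ is a threshold.

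*Number of pieces.* We may assume $\sigma<2$, since otherwise the output is constant. Fix $s$. All test points exceed $\tau$, and convexity gives

$$h\,[C'(a+2h)-C'(a-h)]\le T\le h\,[C'(a+3h)-C'(a-2h)].\tag{4}$$

To the right of $\tau$, the derivative $C'$ is monotone with values in $[-3b,0]$. Hence the values $T$ of all tested intervals of length $h$ sum to at most $15bh$. A rejected interval has $T\ge s/2$. For $h=2^{-l}s$, the number of rejected intervals is therefore at most $\min\{2^l,\,30b\,2^{-l}\}$. There are none once $2^l>30b$, and the sum over $l$ is $O(\sqrt b)$. There are $O(\log(b/\delta))$ values of $s$, which gives the stated counts.

*Error.* An accepted interval has $T\le s$. By (4), each $\alpha$ in it satisfies the hypothesis of Proposition 3 with $r=h$, since $4h\le s\le\alpha$. Also $\alpha\le4$. Interpolating exact values on a piece of length $h/100$ thus has error at most

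$$4\,(50/h)^{d+1}(h/100)^{d+1}\le\delta/4.$$

The Lebesgue constant of $d+1$ equally spaced points is at most $2^d$, so the inexact values add at most $\delta/4$. Hence

$$|p(\alpha)-C(\max\{\alpha,\sigma\})|\le\delta/2\qquad\text{on }(0,2].$$

Monotonicity gives $p\le C+\delta$. If $C'(\alpha)\ge-b$, then $\alpha>\sigma-3\eta$, and so $C(\alpha)-C(\max\{\alpha,\sigma\})\le3b\eta\le\delta/2$. Thus $p(\alpha)\ge C(\alpha)-\delta$. □

### A construction for Propositions 5 and 6

For a finite nonempty set $Y\subset\mathbb R$, let

$$f_Y(\alpha)=\max_{y\in Y}(2y\alpha-y^2)=\alpha^2-\operatorname{dist}(\alpha,Y)^2.$$

Fix $m\ge1$, and put $h=2^{-m}$, $q=m+2$ and $W=100m^2$. Let $H$ be the set of midpoints of the $2^m$ equal subintervals of $[1,2]$. The next lemma lets a small selection problem cancel the exponentially many kinks of $f_H$.

**Lemma 1.** *For each nonempty $B\subseteq H$ there is a selection problem with $q$ groups and $2m^2+2$ items, carrying functions $g_i(\alpha)=\max_{(u,v)\in F_i}(u+v\alpha)$ with finite $F_i\subset[-W,W]^2$, as follows. Only one item depends on $B$. It forms its own group and has $g_i=f_B$. The functions $\Psi_{\boldsymbol x}=\sum_ig_ix_i$ satisfy*

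$$\min_{\boldsymbol x}\Psi_{\boldsymbol x}=f_B-f_H\quad\text{on }[1,2],\tag{5}$$

$$\Psi_{\boldsymbol x}(\alpha)\ge\min_{[1,2]}\Psi_{\boldsymbol x}+\operatorname{dist}(\alpha,[1,2])\quad\text{for all }\alpha.\tag{6}$$

*Proof.* Let $h_j=2^{-j}$ and $D_j=\operatorname{dist}(\alpha,h_j\mathbb Z)$. The linear interpolant of $\alpha^2$ on $h_j\mathbb Z$ is $I_j=\alpha^2+D_j(h_j-D_j)$. On $[1,2]$ we have

$$I_0=3\alpha-2,\qquad I_{j+1}=I_j-h_jD_j/2,\qquad I_m=f_H+h^2/4.$$

For $0\le j<m$ and $0\le r<2m$, let

$$Y_{jr}=\{h_j(r+2ml):l=-1,0,\dots,2^{j+2}-2\}\subset[-8m,8m].$$

Each of these progressions extends beyond both ends of $[1,2]$. On that interval, $\max_r\operatorname{dist}(\alpha,Y_{jr})=mh_j-D_j$. Therefore

$$\min_rf_{Y_{jr}}+m^2h_j^2=I_j+(2m-1)h_jD_j=(4m-1)I_j-(4m-2)I_{j+1}.$$

Put $\nu=(4m-1)/(4m-2)$ and $w_j=\nu^{m-1-j}/(4m-2)$. Then $\sum_jw_j=\nu^m-1\le\sqrt e-1$, and the weighted sum telescopes:

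$$\sum_jw_j\big(\min_rf_{Y_{jr}}+m^2h_j^2\big)=\nu^mI_0-I_m.$$

Let group $j$ consist of the $2m$ functions $w_jf_{Y_{jr}}$. Add two single-item groups, with functions $f_B$ and

$$\sum_jw_jm^2h_j^2+\frac{h^2}4-\nu^m(3\alpha-2)+26m\max\{0,\,1-\alpha,\,\alpha-2\}.$$

This gives (5). Without the last term, every $\Psi_{\boldsymbol x}$ is Lipschitz with constant $16m+4+3\nu^m\le25m$, which gives (6). The coefficient bound follows from the formulas. □

Call $\boldsymbol x$ a *witness* if $\min_{[1,2]}\Psi_{\boldsymbol x}<0$. By (5), there is no witness when $B=H$. If $y\in H\setminus B$, some $\boldsymbol x$ has $\Psi_{\boldsymbol x}(y)\le-h^2$.

Identify $H$ with $\{0,1\}^m$ by binary expansion. Given a CNF formula that is not a tautology, let $B$ be its set of falsifying assignments. A witness then exists exactly when the formula is satisfiable.

Call a set $\{y_0+\sum_l\xi_la_l:\xi_l\in\{0,1\}\}$ with $a_{l+1}\ge2a_l>0$ a *cube*. Every $Y_{jr}$ is a cube, and $B$ is a union of at most one cube per clause. The points of a cube are sorted by their binary indices, so bisection evaluates each $g_i$ in polynomial time. The convex function $\Psi_{\boldsymbol x}$ has its kinks in $(h/2)\mathbb Z$. A further bisection therefore decides in polynomial time whether a given $\boldsymbol x$ is a witness.

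### Proof of Proposition 5

Put $\theta=1/(2qW)$, and let $G\ge2$ be an integer. To $(u,v)$ associate the distribution that takes the value $G+\theta u$ with probability $e^{-K/q+\theta v}\in(e^{-K},1)$, and is zero otherwise. Its curve is

$$G-K\alpha/q+\theta(u+v\alpha)+\rho(\alpha),$$

where $\rho\ge0$ everywhere and $\rho\le2e^{K-(G-1)/2}$ for $\alpha\le2$. Choose $G=\Theta(m)$ so that $q$ times this bound is at most $\theta h^2/2$. Let $\mathcal P_i$ consist of these distributions for $(u,v)\in F_i$.

The objective in (1) is at least $qG+\theta\Psi_{\boldsymbol x}(\alpha)$ for all $\alpha$. On $[1,2]$ it exceeds this by at most $\theta h^2/2$. By (6), every non-witness has EVaR at least $qG$. If $B\ne H$, then $Z^*\le qG-\theta h^2/2$. In that case every $\beta$-optimal solution is a witness, provided that

$$\beta\le\beta_m:=\frac{\theta h^2}{2qG}=\Theta(4^{-m}m^{-5}).$$

Since $\Psi_{\boldsymbol x}\ge-1$, the values $U=q(G+1)$ and $R=2$ are valid for every $B$.

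*(a)* Take the largest $m$ with $\beta_m\ge\beta$. Run the algorithm with $B=H$, and let $\boldsymbol x$ be its output. Whenever it evaluates the item that depends on $B$, mark one $y\in H$ attaining the maximum. If $y$ is never marked, the run with $B=H\setminus\{y\}$ is identical, so $\boldsymbol x$ must be a witness for that $B$.

We show that this is possible for at most four points $y$. The function $\chi=\Psi_{\boldsymbol x}-f_B$ is convex and independent of $B$. By (5), $\chi(\alpha)\ge-f_H(\alpha)\ge-\alpha^2$ on $[1,2]$. Suppose that $\chi(\alpha)+f_{H\setminus\{y\}}(\alpha)<0$ at some $\alpha\in[1,2]$. Then $y$ is the point of $H$ nearest to $\alpha$, so

$$|\alpha-y|\le h/2,\qquad\chi(\alpha)<-\alpha^2+9h^2/4.$$

For two such points $\alpha_1,\alpha_2$, convexity at their midpoint gives $|\alpha_1-\alpha_2|<3h$. The corresponding points $y$ differ by less than $4h$, as required. Thus the algorithm makes at least $2^m-4=\Omega(\beta^{-1/2}/\log^3(1/\beta))$ evaluations.

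*(b)* Take $B$ from a formula. For $(u,v)=w(-y^2,2y)$ with $0<w\le1$, we have $\mathrm E[e^{\tilde c/\alpha}]=1+e^{\psi(y)}$, where

$$\psi(y)=-K/q+2\theta wy+\ln\big(e^{(G-\theta wy^2)/\alpha}-1\big).$$

This is concave on $[-8m,8m]$, because $\ln(e^s-1)$ is increasing and concave. It can therefore be maximized over a cube by bisection, comparing adjacent points. These are at least $h$ apart, so comparisons with error $\omega$ lose at most $16m\omega/h$. Hence every $C_i$ can be evaluated in polynomial time from the formula.

An algorithm as in (b), run with $\beta=\beta_m$ and followed by the witness test, would decide satisfiability in time $2^{(1-2\gamma)m}$ times a polynomial. This contradicts SETH. □

### Proof of Proposition 6

Take $B$ from a formula. We first describe each $\operatorname{conv}F_i$ by a small linear system.

For a cube $Y$, let $Q(Y)=\operatorname{conv}\{(y,y^2):y\in Y\}$. Let $c$ be the center of $Y$, and let $Y'$ be its lower half, which is again a cube. Then $Y=Y'\cup(2c-Y')$, and

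$$Q(Y)=\{(y+2s,\ z+4cs):(y,z)\in Q(Y'),\ 0\le s\le c-y\}.$$

Indeed, the right side is convex. It consists of the segments joining each point of $Q(Y')$ to its image under an affine map that sends $(y,y^2)$ to $(2c-y,(2c-y)^2)$. Iterating gives a formulation of polynomial size. The convex hull of a union of polytopes has a formulation of size linear in their total size [18].

After rescaling and padding the auxiliary variables, each $\operatorname{conv}F_i$ is thus the projection of a polytope of points $(u,v,\boldsymbol s)$ with $\boldsymbol s\in[0,1]^a$. Here $a\ge1$, and the description has polynomial size.

Now put $\theta=h^2/(16q^2W)$ and $\Delta=q^2\theta^2$. Choose an integer $G=O(m)$ with $2e^{-G/2}\le\epsilon\theta^2$. To $(u,v,\boldsymbol s)$ associate the distribution on $\{\theta,0,-G,-G-1,\dots,-G-a\}$ determined by

$$\pi_+=\mathbb P(\tilde c=\theta)=\frac{W+u}{4W},\qquad\pi_-=\mathbb P(\tilde c\le-G)=\theta\,\frac{2W-v}{4W},\qquad\mathbb P(\tilde c=-G-l)=\frac{\theta s_l}{4a}$$

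for $l=1,\dots,a$. All probabilities are nonnegative, since $\pi_+\le1/2$ and $\theta/4\le\pi_-\le3\theta/4$. The map is affine and injective, so its image $\mathcal P_i$ is described by polynomially many linear inequalities.

For every $\alpha>0$, conditioning on $\tilde c\ge0$ and using Jensen's inequality gives

$$\alpha\ln\mathrm E[e^{\tilde c/\alpha}]\ge\theta\pi_++\alpha\ln(1-\pi_-)\ge\theta\pi_+-\alpha\pi_--\alpha\theta^2.$$

For $\alpha\in[1,2]$, the inequality $\ln z\le z-1$ gives the upper bound $\theta\pi_+-\alpha\pi_-+2\theta^2$. Moreover,

$$\theta\pi_+-\alpha\pi_-=\frac\theta4-\frac{\theta\alpha}2+\frac{\theta}{4W}(u+v\alpha).$$

Add one single-item group whose cost is $0$ with probability $\epsilon(1+q\theta/2)$ and $-G$ otherwise. Its curve plus $K\alpha$ is at least $\alpha(q\theta/2-q^2\theta^2/8)$ for all $\alpha$, and at most $\alpha q\theta/2+\theta^2$ on $[1,2]$. Since $q\ge3$, the objective in (1) equals

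$$\frac{q\theta}4+\frac{4\Delta}{h^2}\,\Psi_{\boldsymbol x}(\alpha)+\rho,$$

where $\rho\ge-\Delta\alpha$ for all $\alpha$ and $\rho\le\Delta$ on $[1,2]$. By (6), every non-witness has EVaR at least $q\theta/4-2\Delta$. If the formula is satisfiable, then $Z^*\le q\theta/4-3\Delta$.

Finally, add $G+a$ to every cost. The costs become nonnegative, all objective values move by the same amount, and $Z^*\le U:=(q+1)(G+a+1)$. The number $\beta=\Delta/(2U)$ has polynomial bit length. A $\beta$-optimal solution is a witness exactly when the formula is satisfiable, and being a witness can be checked in polynomial time. □
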